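\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tx}{\tilde{x}}

\title{Class collapse in the all-together multi-class\\ support vector machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-class Support Vector Machine (SVM) of Lee, Lin and Wahba and its huberized version train all classifiers together under a sum-to-zero constraint. They are Fisher consistent, and it has been suggested that they handle imbalanced data better than the one-vs-all method. We show that with linear classifiers they can discard most of the classes. Given $p$ features and $J>p+2$ classes, for almost every training set, every solution of the unregularized or $\ell_1$-regularized hinge model predicts at most $p+1$ labels. High dimension does not remove the effect. On any isotropic Gaussian mixture with means of polylogarithmic norm, a random relative perturbation of size $\epsilon$ in equal class probabilities leaves $\tilde O(\sqrt{J/\epsilon})$ classes in the population solution, and the exponent of $J$ is sharp. Under sufficiently heavy symmetric label noise, the bound $p+1$ extends to every convex loss with the same Bayes risk as the zero-one loss. Finally, we give a data set on which one extra sample lowers the accuracy of the huberized elastic-net model from $1$ to less than $5/J$, however its parameters are tuned, while one-vs-all makes no error.

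\medskip\noindent\textbf{Keywords:} Support Vector Machine; multiclass classification; huberized hinge loss; Fisher consistency; class imbalance; masking.
\end{abstract}

\section{Introduction}
A linear support vector machine (SVM) \cite{CV} separates two classes by a hyperplane chosen to minimize the hinge loss. There are two ways of extending it to $J>2$ classes. One is to train several binary SVMs, as in the one-vs-all (OVA) method. The other is to train all $J$ classifiers in a single ``all-together'' problem \cite{WW,CS,LLW}. Which is preferable has long been debated \cite{HL,RK}. The main theoretical argument for the all-together machine of Lee, Lin and Wahba (LLW) \cite{LLW} is Fisher consistency: its risk, minimized over all functions, yields the Bayes rule. OVA with the hinge loss and the machines of \cite{WW,CS} lack this property \cite{LLW,Zhang,TB}.

Xu, Akrotirianakis and Chakraborty \cite{XAC} gave a fast proximal gradient method for a huberized, elastic-net version of the LLW machine, called M-HSVM. They motivated the all-together approach by the sensitivity of binary reductions to class imbalance. On the imbalanced \textbf{poker} data M-HSVM beat OVA, and they left the study of this advantage to future work. On the \textbf{letter} data, which have 26 classes and 16 features, it reached only 43\% accuracy, against 66\% for OVA.

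In this paper, we ask what this model learns when the classifiers are linear and the classes are many. We find that the sum-to-zero constraint makes the classes compete for a fixed total score. A few classes take all of it, and the others are not predicted anywhere. We call this \emph{class collapse}. It can occur on perfectly separable data, it does not go away with more samples, and a very small imbalance is enough to cause it.

\subsection{Related work}
The $\ell_1$-regularized LLW machine is studied in \cite{WS}, and a huberized version in \cite{LJ}. It is known that Fisher consistency gives no guarantee for a restricted class of functions. Long and Servedio \cite{LS13} show that a consistent multi-class loss can fail on data that a linear classifier separates. Closest to our work, Do\u{g}an, Glasmachers and Igel \cite{DGI} show on examples and benchmarks that the LLW machine can do badly in low dimension, and they trace this to its notion of margin and to the constraint. Least squares on class indicators has a related defect, known as masking \cite[Section 4.2]{ESL}. These failures are exhibited for particular arrangements of the classes. We are not aware of an earlier bound on the number of predicted classes that holds for almost all data, or of one that is independent of the dimension. The comparison in \cite{DSS} concerns the hypothesis classes of the multi-class methods, whereas the effect studied here comes from the loss.

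Several of our arguments have precedents. Proposition \ref{prop:cara} is the Carath\'eodory argument that Davies \cite{Davies} used to bound the number of outcomes of an optimal quantum measurement. For binary SVMs, convexity and general position are used in \cite{AFS} to count support vectors. Varying one random weight at a time, as we do for Theorem \ref{thm:sqrt}, is the idea behind isolation lemmas \cite{MVV,BV}. The sign-pattern argument for Theorem \ref{thm:one} is related to the uniform boundedness of weighted least squares \cite{Stewart}. That label noise can defeat convex losses is known from \cite{LS10}.

\subsection{Contributions}
Given samples $x_i\in\R^p$ with labels $y_i\in\{1,\dots,J\}$, each of which occurs at least once, the M-HSVM is
\begin{equation}\label{eq:model}
\begin{aligned}
\min_{b,W}\quad&\frac1n\sum_{i=1}^n\sum_{j\ne y_i}\phi_\delta(b_j+x_i^\top w_j)+\lambda_1\|W\|_1+\frac{\lambda_2}2\|W\|_F^2+\frac{\lambda_3}2\|b\|^2,\\
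\text{s.t.}\quad&\textstyle\sum_jw_j=0,\quad\sum_jb_j=0.
\end{aligned}
\end{equation}
Here $w_j$ is the $j$-th column of $W$, and $\phi_\delta(t)=\E(1-t-\delta U)_+$ with $U$ uniform on $[0,1]$. This is the huberized hinge loss for $\delta>0$ and the hinge loss for $\delta=0$. We keep the sign convention of \cite{XAC}, in which wrong classes are pushed up. The predicted label is therefore the $j$ with the smallest $b_j+x^\top w_j$, and ties go to the smallest index. The original LLW machine is the case $\delta=\lambda_1=\lambda_3=0$.

We first prove that, on almost every training set with $J>p+2$, the hinge model without ridge terms predicts at most $p+1$ labels. If the $\ell_1$ penalty selects $s$ features, it predicts at most $s+1$ (Theorem \ref{thm:rank}). We then prove a bound of order $\sqrt J$ for Gaussian mixtures in any dimension, extend it to small positive $\delta,\lambda_2,\lambda_3$, and show that its exponent is sharp (Theorem \ref{thm:sqrt} and Proposition \ref{prop:sharp}). Under heavy label noise, we show that no other loss with the Bayes risk of the hinge avoids collapse (Theorem \ref{thm:noise}).

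Finally, we address the question of \cite{XAC}. The M-HSVM has no general advantage over OVA under imbalance. An arbitrarily small imbalance can take its accuracy from nearly $1$ to nearly $0$ without harming OVA (Corollary \ref{cor:ova}), and this can happen for all values of the four parameters at once (Theorem \ref{thm:one}).

\subsection{Structure of the paper}
Section \ref{sec:analysis} reformulates \eqref{eq:model} and states the collapse results. Section \ref{sec:compare} compares the model with OVA on imbalanced data, and section \ref{sec:conclusion} concludes. The longer proofs are in the appendix.

\section{Model and collapse analysis}\label{sec:analysis}
We begin with a change of variables that exposes the cause of collapse. We then treat finite samples, high dimension, and other losses.

\subsection{Overview of the all-together model}
We identify an affine function $g(x)=a+u^\top x$ with the vector $(a;u)\in\R^{p+1}$, whose coordinates are numbered from $0$. Thus $g(x)=\langle g,\tx\rangle$ with $\tx=(1;x)$, and $\|g\|$ is the Euclidean norm. Define the \emph{scores}
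$$g_j(x)=a_j+u_j^\top x=\tfrac1J\,(1-b_j-x^\top w_j).$$
The constraints in \eqref{eq:model} say that $\sum_jg_j\equiv1$. The predicted class has the largest score, which is at least $1/J$. We call class $j$ \emph{live} if $g_j\not\equiv0$. Only live classes are ever predicted.

Let $\delta=\lambda_2=\lambda_3=0$. Since reweighting is the usual remedy for imbalance, we allow fixed sample weights $\omega_i>0$ in place of $1/n$. Then \eqref{eq:model} is equivalent to the linear program
\begin{equation}\label{eq:lp}
\min_{\sum_jg_j\equiv1}\ \sum_{j=1}^J\Phi_j(g_j),\qquad
\Phi_j(g)=\sum_{i:\,y_i\ne j}\omega_i\,g(x_i)_++\lambda_1\|u\|_1 .
\end{equation}
Each $\Phi_j$ is positively homogeneous, and the classes are coupled by only $p+1$ equations.

\begin{proposition}\label{prop:cara}
For every training set, \eqref{eq:lp} has a solution with at most $p+1$ live classes.
\end{proposition}
\begin{proof}
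Take a solution with the fewest live classes, and suppose their scores satisfy a nontrivial relation $\sum_jc_jg_j=0$. The scores $(1+\theta c_j)g_j$ are feasible. On the interval of $\theta$ where all the factors are nonnegative, the objective is affine and is minimized at the interior point $0$, so it is constant. An endpoint of this interval gives a solution with fewer live classes, a contradiction. Hence the live scores are linearly independent.
\end{proof}

\subsection{Collapse on finite samples}
Proposition \ref{prop:cara} leaves open the possibility that another solution uses more classes. This is a real concern, since \eqref{eq:lp} can have many solutions on an open set of data. Our first main result rules it out.

\begin{theorem}\label{thm:rank}
Fix the labels, the weights and $\lambda_1\ge0$. If $\lambda_1=0$, assume $J\ne p+2$. For all $(x_1,\dots,x_n)$ outside the zero set of a nonzero polynomial, every solution of \eqref{eq:lp} predicts at most $p+1$ different labels on $\R^p$. If $\lambda_1>0$, it predicts at most $\mathrm{rank}(W)+1\le s+1$ labels, where $s$ is the number of nonzero rows of $W$.
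\end{theorem}

The proof is given in Appendix \ref{app:rank}. Conditioning on the labels gives the following consequence.

\begin{corollary}
Suppose $J>p+2$ and the samples of each class are drawn independently from a density. Then for every sample size, with probability one, the test accuracy of every solution of \eqref{eq:lp} is at most the sum of the $p+1$ largest class probabilities. For equally likely classes it is at most $(p+1)/J$.
\end{corollary}

\begin{remark}
The limit does not come from linearity, since a linear classifier separates any number of small clusters on a circle. The number $p+1$ is attained by small clusters at the vertices of a simplex. The exception $J=p+2$ is also real. Take four one-point classes forming a convex quadrilateral. For each diagonal, take an affine function vanishing on it. Add a large multiple of it to the score of the class on its positive side, and subtract the same from the score of the opposite class. This does not increase the loss, and it makes all four classes predicted.
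\end{remark}

\subsection{Collapse in arbitrary dimension}
Theorem \ref{thm:rank} suggests that $p\ge J-1$ features might be enough. We show that they are not, even with infinitely many samples. Let class $j$ have distribution $\mathcal N(\mu_j,I_p)$ and probability
\begin{equation}\label{eq:prior}
t_j\big/\textstyle\sum_kt_k,\qquad t_1,\dots,t_J\ \text{independent and uniform on }[1,1+\epsilon],
\end{equation}
where $0<\epsilon\le1$. The \emph{population problem} is \eqref{eq:model} with the sample average replaced by the expectation under this mixture. If it has several solutions, take any measurable selection.

\begin{theorem}\label{thm:sqrt}
There is an absolute constant $C$ with the following property. Let $p$ and the means be arbitrary, with $\|\mu_j\|\le D$. Fix $\delta\ge0$, $\lambda_1=0$ and $0\le\lambda_3\le\lambda_2$, and put
$$B=1+D+5\sqrt{\log J},\qquad
\Theta=B^6\sqrt{\frac{J^{-1}+\lambda_2J}{\epsilon}}+\frac{B^3\delta}{\epsilon}.$$
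Then the accuracy of the population solution, averaged over \eqref{eq:prior}, is at most $C\Theta$. If $\delta=0$, the expected number of live classes is at most $CJ\Theta$. In particular, for $\delta=0$ and $\lambda_2\le J^{-2}$ it is $O(B^6\sqrt{J/\epsilon})$.
\end{theorem}

The proof is in Appendix \ref{app:sqrt}. Its idea, ignoring powers of $B$, is the following. The total score is fixed, so at most $1/\eta$ classes hold a share larger than $\eta$. By homogeneity, a live class can enlarge its share at a cost that is only of second order. Raising its weight by about $\eta$ therefore raises its share above $\eta$. So a class is live with a smaller share only when its weight lies in a window of length about $\eta$, which has probability $\eta/\epsilon$. Balancing $1/\eta$ against $J\eta/\epsilon$ gives the bound.

The square root cannot be improved, as we prove in Appendix \ref{app:sharp}.

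\begin{proposition}\label{prop:sharp}
Let $p=J$, let $\mu_j=e_j$ be the coordinate vectors, and let $\epsilon=1$ and $\delta=\lambda_1=\lambda_2=\lambda_3=0$. With probability tending to one as $J\to\infty$, every population solution has at least $c\sqrt J/(\log J)^{1/4}$ live classes, where $c>0$ is an absolute constant.
\end{proposition}

\subsection{Other hinge losses}
Call $\ell:\R^d\times\{1,\dots,J\}\to\R$ a \emph{hinge-type loss} if it is convex in its first argument and
$$\min_z\sum_jq_j\,\ell(z,j)=1-\max_jq_j\quad\text{for every probability vector }q.$$
It predicts a label that minimizes $\ell(z,\cdot)$. The LLW loss, divided by $J$, is of this type. So are the later consistent hinge losses of \cite{FLAZ,DKR}, which need no sum-to-zero constraint and can fit any separable data. Enough label noise makes all of them collapse, although it does not change the Bayes rule.

\begin{theorem}\label{thm:noise}
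Fix labels such that each class has more than $p$ samples. For all $(x_1,\dots,x_n)$ outside the zero set of a nonzero polynomial, there is $\theta_0>0$ with the following property. For every hinge-type loss $\ell$ and every $0<\theta<\theta_0$, every affine map $z:\R^p\to\R^d$ that minimizes
$$\sum_{i=1}^n\Big[\theta\,\ell(z(x_i),y_i)+\frac{1-\theta}J\sum_{j=1}^J\ell(z(x_i),j)\Big]$$
predicts at most $p+1$ different labels on the training points.
\end{theorem}

The proof is in Appendix \ref{app:noise}. The threshold $\theta_0$ does not depend on the loss. The result fails for general convex losses: least squares classifies equal small clusters at the vertices of a regular $J$-gon correctly for every $\theta>0$.

\section{Comparison with one-vs-all on imbalanced data}\label{sec:compare}
By OVA we mean $J$ binary huberized SVMs. The $j$-th minimizes the average of $\phi_\delta(\pm(b+x^\top w))$ plus $\lambda_1\|w\|_1+\frac{\lambda_2}2\|w\|^2+\frac{\lambda_3}2b^2$, with the sign $+$ for class $j$. The largest output gives the label.

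\subsection{Well-separated Gaussian classes}
\begin{corollary}\label{cor:ova}
Let $p=J$, $\mu_j=8\sqrt{\log J}\,e_j$, $\lambda_1=0$ and $0<\lambda_3\le\lambda_2$. Suppose that, as $J\to\infty$,
$$(J^{-1}+\lambda_2J)\log^6J+\delta\log^{3/2}J=o(\epsilon).$$
With equal class probabilities, the population accuracies of M-HSVM and OVA both tend to $1$. With the probabilities \eqref{eq:prior}, the accuracy of OVA still tends to $1$, while the expected accuracy of M-HSVM tends to $0$.
\end{corollary}
\begin{proof}
The last claim follows from Theorem \ref{thm:sqrt}. With equal probabilities the M-HSVM solution is unique, so by symmetry $g_j(x)=1/J+\kappa(e_j^\top x-J^{-1}\sum_ke_k^\top x)$. The derivative of the objective at $\kappa=0$ is negative. Hence $\kappa>0$, and this is the Bayes rule.

For OVA, put $D=8\sqrt{\log J}$ and use the function $4e_j^\top x/D-2$ in the $j$-th problem. Its margin has law $\mathcal N(2,16/D^2)$ on every class, so its objective is at most $e^{-D^2/32}+3\lambda_2$. For $\delta\le1$, a nonpositive margin costs at least $1/2$. A union bound shows that the error of OVA is at most $2/J+6\lambda_2J\to0$ for any class probabilities. This also bounds the Bayes error.
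\end{proof}

For example, if $\delta=0$ and $\lambda_2=J^{-2}$, an imbalance ratio of $1+(\log J)^7/J$ suffices.

\subsection{Effects of the smoothing and regularization parameters}
The results so far do not cover strong smoothing or a strong ridge term, such as the values $\delta=\lambda_3=1$ used in \cite{XAC}. The next one holds for all parameters simultaneously, so it also covers any tuning procedure.

\begin{theorem}\label{thm:one}
There is an absolute constant $c>0$ with the following property. Let $J\ge5$ and $m\ge1$. Let $x_1=(-1,0)$, $x_2=(0,-1)$, $x_3=(1,0)$, and let $x_4,\dots,x_J$ be distinct points of the unit circle within distance $\eta=c/(mJ^4)$ of $(3/5,4/5)$. Let $\mathcal S$ consist of $m$ copies of each $x_j$ with label $j$, and let $\mathcal S'$ have one more copy of $x_J$.
\begin{enumerate}
\item[(a)] On $\mathcal S$, the M-HSVM with $\delta=1/2$, $\lambda_1=0$, $\lambda_2=\lambda_3=1$ makes no error.
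\item[(b)] On $\mathcal S'$, for all $\delta>0$ and $\lambda_1,\lambda_2,\lambda_3\ge0$, every solution of \eqref{eq:model} misclassifies all of the classes $4,\dots,J-1$. Its accuracy is less than $5/J$.
\item[(c)] On both sets, OVA with sufficiently small regularization makes no error.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:one}.

\section{Conclusions}\label{sec:conclusion}
The constraint that makes the LLW loss Fisher consistent also limits the number of classes that a linear classifier trained with it predicts. For the hinge model without ridge terms, the limit is $p+1$ on almost every sample. For slightly imbalanced Gaussian mixtures it is about $\sqrt J$ in any dimension. The model can be far more sensitive to imbalance than OVA, and huberization and the elastic net do not remove this sensitivity in general.

These results do not say that OVA is always better. Theorem \ref{thm:sqrt} concerns the population problem, and it is informative only for large $J$, small $\delta$ and $\lambda_2\ll1/J$. Theorem \ref{thm:noise} may need very heavy noise, and Theorem \ref{thm:one} uses classes that lie close together. A finite-sample version of Theorem \ref{thm:sqrt}, and a version with an $\ell_1$ penalty, remain open.

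\appendix
\section{Proof of Theorem \ref{thm:rank}}\label{app:rank}
If $\lambda_1=0$ and $J\le p+1$ there is nothing to prove, so assume $\lambda_1>0$ or $J\ge p+3$. When $\lambda_1=0$, the vectors $\sigma_j$ below are omitted.

Let $(g_j)$ solve \eqref{eq:lp}. There is a multiplier $v$ with $v\in\partial\Phi_j(g_j)$ for every $j$, that is,
\begin{equation}\label{eq:kkt}
\sum_i\alpha_{ij}\,\omega_i\tx_i+\lambda_1(0;\sigma_j)=v .
\end{equation}
Here $\alpha_{ij}\in[0,1]$, $\alpha_{ij}=0$ if $y_i=j$, $\sigma_j\in[-1,1]^p$, and
\begin{equation}\label{eq:signs}
\alpha_{ij}>0\Rightarrow g_j(x_i)\ge0,\qquad
\alpha_{ij}<1,\ y_i\ne j\Rightarrow g_j(x_i)\le0,\qquad
\sigma_j^\top u_j=\|u_j\|_1 .
\end{equation}
By \eqref{eq:kkt}, $\langle v,g\rangle\le\Phi_k(g)$ for every affine $g$ and every class $k$.

\subsection*{Generic data}
The \emph{generators} are the vectors $\tx_i$ and, if $\lambda_1>0$, the vectors $(0;e_l)$. Write $X=(x_1,\dots,x_n)$. Take the equations \eqref{eq:kkt} for some set of classes, and freeze some of the $\alpha_{ij}$ at $0$ or $1$ and some of the $\sigma_{jl}$ at $\pm1$. What remains is a linear system $M(X)z=r(X)$ for $v$ and the unfrozen entries. There are finitely many such systems. We call $X$ \emph{generic} if
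\begin{enumerate}
\item[(G1)] any $p+1$ generators are linearly independent;
\item[(G2)] the $2^n$ subset sums of the vectors $\omega_ix_i$ are distinct;
\item[(G3)] for each system, the ranks of $M(X)$ and $[M(X),r(X)]$ equal their maxima over all $X$.
\end{enumerate}
These conditions hold outside the zero set of a nonzero polynomial.

A \emph{circuit} is a minimal set $\cC$ of live classes whose scores are linearly dependent. It has at least two elements. Its relation $\sum_{j\in\cC}c_jg_j=0$ is unique up to scale, and every $c_j$ is nonzero.

\begin{lemma}\label{lem:rows}
Let $X$ be generic, and let $\cC$ be a circuit of a family of affine functions $g_j$. Suppose that for $j\in\cC$ equation \eqref{eq:kkt} holds, $g_j(x_i)=0$ whenever $\alpha_{ij}\notin\{0,1\}$, and $u_{jl}=0$ whenever $\sigma_{jl}\ne\pm1$. Then every row $(\alpha_{ij})_{j\in\cC}$ lies in
$$\cR=\Big\{\tau\in\R^{\cC}:\sum_{j\in\cC}\tau_jc_ju_j=0\Big\}.$$
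This space contains the all-ones vector and has dimension at most two.
\end{lemma}
\begin{proof}
Freeze all $\alpha_{ij}\in\{0,1\}$ and all $\sigma_{jl}=\pm1$, and let $z$ be the given solution of the resulting system. The two ranks in (G3) are equal at $X$ and are constant near $X$. Hence
$$z(X')=z+M(X')^\dagger\big(r(X')-M(X')z\big)$$
is a smooth family of solutions for $X'$ near $X$. Differentiating in a direction $\dot X$ gives
$$\sum_i\alpha_{ij}\omega_i(0;\dot x_i)+\sum_i\dot\alpha_{ij}\omega_i\tx_i+\lambda_1(0;\dot\sigma_j)=\dot v .$$
Take the inner product with $c_jg_j$ and sum over $j\in\cC$. The right side vanishes. So do the second and third terms, because only unfrozen entries move. Since $\dot X$ is arbitrary, $\sum_j\alpha_{ij}c_ju_j=0$ for each $i$.

The map $\tau\mapsto\sum_j\tau_jc_jg_j$ sends $\cR$ into the constant functions, and its kernel is spanned by the all-ones vector. Thus $\dim\cR\le2$.
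\end{proof}

\subsection*{Classes with equal multipliers}
\begin{lemma}\label{lem:group}
Let $\cG$ be a set of classes that share the same multipliers $(\alpha,\sigma)$. Suppose $\sum_{j\in\cG}c_jg_j\equiv\kappa\le0$ with all $c_j\ne0$, and put $g=(a;u)=\sum_{c_j>0}c_jg_j$. Then
$$\alpha_{ik}\,g(x_i)=0\quad\text{for all samples $i$ and all classes $k$.}$$
If $\lambda_1>0$, then moreover every $g_j$ with $j\in\cG$ is constant.
\end{lemma}
\begin{proof}
We also have $g=\kappa+\sum_{c_j<0}|c_j|g_j$. If $\alpha_i>0$, then $g(x_i)\ge0$ by \eqref{eq:signs}. If $\alpha_i<1$, then $g(x_i)\le0$, because one of the two expressions for $g$ does not involve the class $y_i$. Thus $\alpha_ig(x_i)=g(x_i)_+$ for every $i$. Also $\sigma^\top u=\sum_{c_j>0}c_j\|u_j\|_1\ge\|u\|_1$. Hence for every class $k$,
$$\sum_i\omega_ig(x_i)_++\lambda_1\|u\|_1\le\langle v,g\rangle\le\Phi_k(g)=\sum_{y_i\ne k}\omega_ig(x_i)_++\lambda_1\|u\|_1 .$$
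It follows that $g\le0$ at all samples and that $\langle v,g\rangle=\lambda_1\|u\|_1$. Substituting \eqref{eq:kkt} for class $k$ gives $\alpha_{ik}g(x_i)=0$ for all $i$, and $\lambda_1\sigma_k^\top u=\lambda_1\|u\|_1$.

Let $\lambda_1>0$, and suppose that the $l$-th coordinate of $u$ is nonzero. Then $\sigma_{kl}$ equals its sign for every $k$, so the numbers $u_{kl}$ all have the same weak sign. They sum to zero, so they all vanish, which is a contradiction. Thus $u=0$. The two expressions for $g$ now give
$$\sum_{c_j>0}c_j\|u_j\|_1=\sum_{c_j<0}|c_j|\,\|u_j\|_1=\sigma^\top u=0.\qedhere$$
\end{proof}

\subsection*{Completion of the proof}
Let $X$ be generic, and let $\cC$ be a circuit of the solution. By \eqref{eq:signs}, Lemma \ref{lem:rows} applies, so the vectors $\alpha_j=(\alpha_{ij})_i$ for $j\in\cC$ lie on a line. By \eqref{eq:kkt}, $\sigma_j$ is an affine function of $\alpha_j$. Hence the points $(\alpha_j,\sigma_j)$ also lie on a line.

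At most two of these points are distinct. Otherwise the point of some class $j$ lies strictly between two others. The difference of those two is a linear relation among the generators, so by (G1) it has at least $p+2$ nonzero entries. In these entries $(\alpha_j,\sigma_j)$ is strictly inside its bounds. By \eqref{eq:signs}, $g_j$ is then orthogonal to $p+2$ generators, and so $g_j=0$, a contradiction.

Thus $\cC$ splits into one or two groups with equal multipliers. If there are two, some row of $\alpha$ distinguishes them, so the indicator of each group lies in $\cR$. In either case $\sum c_jg_j$ is constant on summing over a group. With two groups the constants are nonzero, by the minimality of $\cC$.

\emph{The case $\lambda_1>0$.} Apply Lemma \ref{lem:group} to each group, changing the sign of $c$ if necessary. It shows that every circuit consists of constant scores. At most one class with a constant score is ever predicted. So the scores of the predicted classes contain no circuit, and they are linearly independent. They lie in $\R\times\mathrm{range}(W)$, which has dimension $\mathrm{rank}(W)+1$.

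\emph{The case $\lambda_1=0$, $J\ge p+3$.} We show that no circuit exists. Suppose there are two groups. The scores in a group have no common zero, so by \eqref{eq:signs} its multiplier has entries in $\{0,1\}$. By \eqref{eq:kkt} and (G2) the two multipliers are equal, a contradiction.

So there is one group. We may assume that some $c_j>0$. Let $g$ be as in Lemma \ref{lem:group}.

If $g\ne0$, then all the $\alpha_k$, $1\le k\le J$, are supported on the samples where $g$ vanishes. By (G1) the corresponding $\tx_i$ are independent, so all the $\alpha_k$ are equal. Since $\alpha_{iy_i}=0$, they are zero. Thus $g_j(x_i)\le0$ whenever $y_i\ne j$. Choose one sample from each class and form the $J\times J$ matrix of the values $g_j(x_i)$. Its off-diagonal entries are nonpositive and its rows sum to one, so it is strictly diagonally dominant. Its rank is therefore $J$, which contradicts $J>p+1$.

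If $g=0$, then all $c_j>0$ by minimality. At a sample with $y_i\notin\cC$, the scores of $\cC$ have a common weak sign, so they all vanish. These scores span a space of dimension $|\cC|-1\ge1$. By (G1) they have at most $p+2-|\cC|$ common zeros among the samples. Hence $J-|\cC|\le p+2-|\cC|$, which contradicts $J\ge p+3$. \qed

\section{Proof of Theorem \ref{thm:sqrt}}\label{app:sqrt}
Throughout, $C$ denotes absolute constants, $Z$ is standard normal with density $\varphi$, and $r_-=\max(-r,0)$. The symbols $\E_k$ and $\Pp_k$ refer to $x\sim\mathcal N(\mu_k,I)$ and an independent uniform variable $U$.

Put $L=1+\lambda_2J^2$. We may assume that $\Theta\le c$ for a small absolute constant $c$, since otherwise both claims are trivial. Then
\begin{equation}\label{eq:small}
B^{12}L\le c^2\epsilon J,\qquad B^3\delta\le c .
\end{equation}
Any affine $z$ satisfies $|z(x)|\le\|z\|(1+D+|Z|)$ under $\Pp_k$, for a suitable $Z$. Hence
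\begin{equation}\label{eq:tail}
\Pp_k(|z|>B\|z\|)\le J^{-10},\qquad \E_k\big[|z|\,1_{|z|>B\|z\|}\big]\le J^{-9}\|z\| .
\end{equation}

We begin with a bound on the curvature of the expected hinge loss.

\begin{lemma}\label{lem:smooth}
Let $g\ne0$ and $z$ be affine, with $\|z\|\le\theta\|g\|$ and $\theta\le1/(4B^3)$. Then
$$\E_k\big[(g+z)_--g_-+z\,1_{g<0}\big]\le C\|z\|\big(\theta B^4\,\Pp_k(g<0)+J^{-9}\big).$$
\end{lemma}
\begin{proof}
We may take $g=(a;u)$ of norm one. The integrand is at most $|z|1_{|g|\le|z|}$. By \eqref{eq:tail} it suffices to show
$$\Pp_k(|g|\le B\theta)\le C\theta B^3\,\Pp_k(g<0)+J^{-10}.$$
If $\|u\|\le1/(4B)$, then $|a|\ge3/4$, and $|g-a|\le1/4$ outside an event of probability at most $J^{-10}$. The claim follows.

Otherwise put $\tau=g(\mu_k)/\|u\|$ and $\kappa=4B^2\theta\le1/B$. The probability is at most $\Pp(|Z+\tau|\le\kappa)$. If $|\tau|>B$, this is at most $J^{-10}$. If $|\tau|\le B$, it is at most $2e\kappa\varphi(\tau)$. In that case we use Mills' inequality $\varphi(\tau)\le(1+|\tau|)\Pp(Z>\tau)$, together with $\Pp(Z>\tau)=\Pp_k(g<0)$.
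\end{proof}

\subsection*{Optimality conditions and a priori bounds}
Put $T=\sum_kt_k$, $\bar\delta=\delta/J$, and $\Lambda=TJ\,\mathrm{diag}(\lambda_3,\lambda_2I_p)$. Its smallest eigenvalue is $\Lambda_0=TJ\lambda_3$, and $\|\Lambda\|\le2L$. Multiply the population objective by $T/J$, and use $r_+=r+r_-$ and $\sum_jg_j\equiv1$. Up to a term independent of the scores, we obtain
$$\cE_t(g)=\sum_j\Big[N_j(g_j)-t_jg_j(\mu_j)+\tfrac12\langle\Lambda g_j,g_j\rangle\Big],\qquad
N_j(g_j)=\sum_{k\ne j}t_k\E_k(g_j-\bar\delta U)_- .$$
At a solution there is a multiplier $\nu\in\R^{p+1}$ such that for every $j$,
\begin{equation}\label{eq:nu}
\nu=t_j(1;\mu_j)+\sum_{k\ne j}t_k\E_k[\beta_j\tx]-\Lambda g_j .
\end{equation}
Here $\beta_j(x)=\Pp_U(g_j(x)<\bar\delta U)$, unless $\delta=0$ and $g_j\equiv0$, in which case $\beta_j$ is some function with values in $[0,1]$. In all cases
\begin{equation}\label{eq:beta}
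\beta_jg_j\le-(g_j)_-+\bar\delta\beta_j .
\end{equation}

Write $s_j=\|g_j\|$, $p_{jk}=\E_k\beta_j$ and $Q_j=\sum_{k\ne j}t_kp_{jk}$. Coordinate $0$ of \eqref{eq:nu} reads
\begin{equation}\label{eq:Q}
Q_j=\nu_0-t_j+\Lambda_0a_j .
\end{equation}
Since $\sum_ja_j=1$ and $\Lambda_0\le J\le T$, this gives $0\le\sum_jQ_j\le J\nu_0$. Define
$$A=\sum_jt_jg_j(\mu_j),\qquad N=\sum_j\sum_{k\ne j}t_k\E_k(g_j)_-,\qquad R=\sum_j\langle\Lambda g_j,g_j\rangle .$$
Take the inner product of \eqref{eq:nu} with $g_j$, sum over $j$, and use \eqref{eq:beta}. This yields
$$(1-\delta)\nu_0+N+R\le A.$$

For every $k$ we have $\E_k|g_j|\ge\max\{|g_j(\mu_k)|,\sqrt{2/\pi}\,\|u_j\|\}$, and therefore
$$s_j+t_j|g_j(\mu_j)|\le C(1+D)\,\E_k|g_j|.$$
Average this over $k\ne j$ and sum over $j$. Since $\sum_j\sum_{k\ne j}t_k\E_k|g_j|=T-A+2N\le2J+A$, we get $\sum_js_j+A\le C(1+D)(2+A/J)$. By \eqref{eq:small} the term containing $A/J$ can be absorbed. Thus
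\begin{equation}\label{eq:apriori}
\nu_0+N+R+\sum_js_j\le C(1+D)\le CB,\qquad
\sum_js_jQ_j\le\nu_0\sum_js_j+R\le CB^2 .
\end{equation}

Define the \emph{load} of class $j$ by
$$\rho_j=s_j+\sum_{k\ne j}\big[\E_j(g_k-\bar\delta U)_-+s_kp_{kj}\big].$$
Since $\E_j(g_k-\bar\delta U)_-\le\E_j(g_k)_-+\bar\delta p_{kj}$, the bounds \eqref{eq:apriori} give
\begin{equation}\label{eq:load}
\sum_j\rho_j\le CB^2 .
\end{equation}

\subsection*{Visible classes}
Call class $j$ \emph{visible} if $\delta>0$ and $s_j\ge1/(BJ)$, or if $\delta=0$ and $j$ is live. A predicted class has score at least $1/J$, and each class has probability at most $2/J$. By \eqref{eq:tail},
\begin{equation}\label{eq:acc}
\text{accuracy}\le\tfrac2J\,\#\{\text{visible classes}\}+J^{-10}.
\end{equation}

\begin{lemma}\label{lem:visible}
If $j$ is visible, then $\bar\delta Q_j\le CB^2\delta s_j$ and $g_j(\mu_j)\ge s_j/(16B)$.
\end{lemma}
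\begin{proof}
We have $\bar\delta\le B\delta s_j$, and $Q_j\le CB+2Ls_j$ by \eqref{eq:Q}. Since $L\le J$, the first claim follows.

Put $M=\sum_{l=1}^Jt_l\E_l(g_j)_-$. Take the inner product of $g_j$ with \eqref{eq:nu} for a class $k$. Since $\beta_kg_j\ge-(g_j)_-$,
$$\langle\nu,g_j\rangle\ge t_k\E_k(g_j)_+-M-\langle\Lambda g_k,g_j\rangle .$$
For $k=j$, \eqref{eq:beta} gives the upper bound $\langle\nu,g_j\rangle\le t_j\E_j(g_j)_+-M+\bar\delta Q_j$. Average the lower bound over all $k$ and use $\sum_kg_k=(1;0)$. With \eqref{eq:small} we get
\begin{equation}\label{eq:relabel}
\frac1J\sum_k\E_k(g_j)_+\le2\E_j(g_j)_++\bar\delta Q_j+\frac{2Ls_j}J\le2g_j(\mu_j)_++\|u_j\|+\frac{Cc\,s_j}B .
\end{equation}

On the other hand, $\sum_{k\ne j}\Pp_k(g_j<0)\le Q_j\le CBL\le Cc^2J$. If $c$ is small, at least $J/2$ classes $k$ therefore satisfy $g_j(\mu_k)\ge10\|u_j\|$. For these, $s_j\le g_j(\mu_k)+(1+D)\|u_j\|\le Bg_j(\mu_k)$. So the left side of \eqref{eq:relabel} is at least $\frac52\|u_j\|+s_j/(4B)$. For small $c$ this proves the second claim.
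\end{proof}

\subsection*{Varying one weight}
\begin{lemma}\label{lem:window}
Let $1/J\le\eta\le1/4$. Let $t,t'\in[1,2]^J$ differ only in that $t_j'=t_j+h$ with $h>0$, and let $g,g'$ be corresponding solutions. Suppose class $j$ is visible for $g$ and has load at most $\eta$ for both $g$ and $g'$. Then
$$h\le C(B^9L\eta+B^3\delta).$$
\end{lemma}
\begin{proof}
Unprimed quantities refer to $t$ and $g$. Put $d=g_j/s_j$, $r_k=(s_k-\bar\delta)_+$ and $S=\sum_{k\ne j}r_k$. Since $\sum_ks_k\ge1$, we have $1/2\le1-s_j-\delta\le S\le CB$. For $0<\theta\le1/(4B^3)$, define feasible scores
$$\hat g_j=g_j+\theta Sd,\qquad\hat g_k=g_k-\theta r_kd\quad(k\ne j).$$

By \eqref{eq:nu}, the first-order terms in $\cE_t(\hat g)-\cE_t(g)$ cancel. We bound the remainders.
\begin{itemize}
\item For $k\ne j$ with $r_k>0$, apply Lemma \ref{lem:smooth} to $g_k-\bar\delta U$, whose norm is at least $r_k$, and average over $U$. The remainder of $N_k$ is at most $C\theta r_k(\theta B^4Q_k+J^{-8})$.
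\item The score $\hat g_j$ is the multiple $(1+\theta S/s_j)g_j$. By the subadditivity of $r\mapsto r_-$, \eqref{eq:beta} and Lemma \ref{lem:visible}, the remainder of $N_j$ is at most $(\theta S/s_j)\bar\delta Q_j\le C\theta SB^2\delta$.
\item The remainder of the quadratic term is at most $2L\theta^2S^2$.
\end{itemize}
With \eqref{eq:apriori}, these bounds give
\begin{equation}\label{eq:cost}
\cE_t(\hat g)-\cE_t(g)\le C\theta^2B^6L+C\theta S(B^2\delta+J^{-8}).
\end{equation}

Next, $\cE_{t'}=\cE_t+h\cD$, where
$$\cD(g)=\sum_{k\ne j}\E_j(g_k-\bar\delta U)_--g_j(\mu_j)+\frac1{2T}\sum_k\langle\Lambda g_k,g_k\rangle .$$
We have $\cD(g')\ge-B\|g_j'\|\ge-B\eta$. For $\cD(\hat g)$, Lemma \ref{lem:smooth} and \eqref{eq:tail} give
$$\E_j(\hat g_k-\bar\delta U)_-\le\E_j(g_k-\bar\delta U)_-+C\theta r_k(Bp_{kj}+J^{-9}),$$
so the first sum is at most $C\eta$. Lemma \ref{lem:visible} gives $\hat g_j(\mu_j)\ge\theta S/(16B)$. The last term is at most $(R+4L\theta^2S^2)/J$. Hence
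\begin{equation}\label{eq:gain}
\cD(g')-\cD(\hat g)\ge\frac{\theta S}{16B}-CB\eta-C\theta^2B^2L .
\end{equation}

From $\cE_{t'}(g')\le\cE_{t'}(\hat g)$ and $\cE_t(g)\le\cE_t(g')$ we get
$$h\big(\cD(g')-\cD(\hat g)\big)\le\cE_t(\hat g)-\cE_t(g).$$
Substitute \eqref{eq:cost} and \eqref{eq:gain}, divide by $\theta S/B$, and use $h\le1$ and $S\ge1/2$. This yields
$$h\le C\big(B^2\eta\,h/\theta+\theta B^7L+B^3\delta+BJ^{-8}\big).$$
Choose $\theta=c_1h/(B^7L)$, with an absolute constant $c_1\le1/4$ so small that the second term contributes at most $h/2$. The lemma follows.
\end{proof}

\subsection*{Counting the classes}
Take $\eta=B^{-3}\sqrt{\epsilon/(JL)}$, which lies in $[1/J,1/4]$ by \eqref{eq:small}. By \eqref{eq:load}, at most $CB^2/\eta$ classes have load above $\eta$.

Fix $j$ and all weights except $t_j$. By Lemma \ref{lem:window}, the values of $t_j$ for which $j$ is visible with load at most $\eta$ lie in an interval of length $C(B^9L\eta+B^3\delta)$. Since $t_j$ has density $1/\epsilon$,
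$$\E\,\#\{\text{visible classes}\}\le\frac{CB^2}\eta+\frac{CJ}\epsilon\big(B^9L\eta+B^3\delta\big)\le CJ\Theta .$$
For $\delta=0$ this bounds the number of live classes, and \eqref{eq:acc} gives the bound on the accuracy. \qed

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}
We use the notation of Appendix \ref{app:sqrt}, with $D=1$ and $J$ large, and write $c$ for positive absolute constants. By \eqref{eq:apriori}, $\nu_0\le C$. By \eqref{eq:nu}, for every class $i$ and every affine $g$,
\begin{equation}\label{eq:feas}
t_ig(\mu_i)-N_i(g)\le\langle\nu,g\rangle,\quad\text{with equality for }g=g_i .
\end{equation}

Put $m=\lceil\sqrt{J/B}\rceil$ and $h=2m/J$. Call class $i$ \emph{heavy} if $t_i\ge2-h$. With probability tending to one, at least $m$ classes are heavy. For two heavy classes $i,i'$, apply \eqref{eq:feas} to the functions $\frac12\pm(e_i-e_{i'})^\top x/(4B)$ and add. By \eqref{eq:tail},
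$$\nu_0\ge(2-h)\big(1+\tfrac1{2B}\big)-CJ^{-8}\ge2+\tfrac1{2B}.$$
So $1/(2B)\le Q_j\le C$ for all $j$, by \eqref{eq:Q}.

Let $j$ be live. These bounds exclude a constant score, so $u_j\ne0$. Put $\tau_{jk}=g_j(\mu_k)/\|u_j\|$, so that $p_{jk}=\Pp(Z>\tau_{jk})$. As $k$ varies, the $\tau_{jk}$ differ by at most $\sqrt2$. The two bounds on $Q_j$ therefore give, uniformly in $j$ and $k$,
$$p_{jk}=o(1),\qquad0<\tau_{jk}\le B+2 .$$

We have $\E_k[\beta_jx]=p_{jk}e_k-\varphi(\tau_{jk})u_j/\|u_j\|$. Write $\nu=(\nu_0;\bar\nu)$. Then \eqref{eq:nu} says that $u_j$ is a positive multiple of $q_j-\bar\nu$, where
$$q_j=t_je_j+\sum_{k\ne j}t_kp_{jk}e_k,\qquad\|q_j\|_1=\nu_0 .$$
Let $K$ be the number of live classes. Since $\sum_ju_j=0$, the vector $\bar\nu$ is a convex combination of their $K$ vectors $q_j$. Hence $\bar\nu\ge0$, $\|\bar\nu\|_1\le C$, and some live $j$ has $\nu_j\ge1/K$. Fix this $j$, and choose a heavy $i\ne j$ with $\nu_i\le C/m$.

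The vector $u_j$ is a positive combination of the vectors $q_j-q_k$ over live $k\ne j$. Each of these has norm at most $C$, and its $j$-th coordinate exceeds its $i$-th by at least $1-o(1)$. Therefore $u_{jj}-u_{ji}\ge c\|u_j\|$.

Apply \eqref{eq:feas} for class $i$ to the function obtained from $g_j$ by exchanging coordinates $i$ and $j$, and subtract the equality for class $j$. The result is
$$(\nu_j-\nu_i)(u_{jj}-u_{ji})\le(t_j-t_i)\big(g_j(\mu_j)+\E_i(g_j)_-\big)\le ChB\|u_j\| .$$
Thus $1/K\le C/m+CBm/J\le C\sqrt{B/J}$. \qed

\section{Proof of Theorem \ref{thm:noise}}\label{app:noise}
Let $X$ be generic in the sense of Appendix \ref{app:rank}, with $\lambda_1=0$ and $\omega_i=1$. Consider the linear program over affine functions
\begin{equation}\label{eq:limit}
A=\max\Big\{\sum_ig_{y_i}(x_i):\ \sum_jg_j\equiv1,\ \ g_j(x_i)\ge0\text{ for all }i,j\Big\}.
\end{equation}
At a solution, \eqref{eq:kkt} holds with $\alpha_{ij}=1_{y_i=j}+\beta_{ij}$, where $\beta_{ij}\ge0$ and $\beta_{ij}g_j(x_i)=0$.

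Suppose a solution has a circuit $\cC$. By Lemma \ref{lem:rows}, there is $\tau\in\R^{\cC}$ such that each row $(\alpha_{ij})_{j\in\cC}$ is an affine function of $\tau_j$. Let $j\ne k$ be in $\cC$. Since $g_k$ vanishes on at most $p$ samples, some sample $i$ of class $j$ has $\alpha_{ik}=0<\alpha_{ij}$. The row is nonnegative, so $\tau_k\ne\tau_j$, and $\tau_k$ is the largest or the smallest entry of $\tau$. Hence $\cC=\{j,k\}$ and $\cR=\R^2$. Both scores are then positive constants, so $\beta_{ij}=\beta_{ik}=0$ for all $i$. Now \eqref{eq:kkt} contradicts (G2).

Thus every solution of \eqref{eq:limit} has at most $p+1$ live classes. A class that is live in one solution stays live when that solution is averaged with others. So one set $\mathcal J$ of at most $p+1$ classes contains the live classes of all solutions.

Let $\ell$ be a hinge-type loss. Take a positive probability vector $q$ whose unique largest entry is $q_j$, and a corresponding minimizer $z^{(j)}$. The affine function $q'\mapsto\sum_kq_k'\ell(z^{(j)},k)-(1-q_j')$ on the simplex is nonnegative near $q$ and vanishes at $q$. It is therefore zero, and $\ell(z^{(j)},k)=1_{k\ne j}$. If $g^*$ solves \eqref{eq:limit}, convexity shows that the affine map $\sum_jg_j^*(x)z^{(j)}$ has loss at most $1-g_k^*(x_i)$ at $(x_i,k)$.

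Now let $z$ minimize the noisy risk, and put $G_j(x)=1-\ell(z(x),j)$. These functions are concave. Taking $q$ uniform on subsets of the classes shows that $\sum_jG_j(x)_+\le1$ for all $x$. Comparison with the map above gives
\begin{equation}\label{eq:defect}
0\le\frac{1-\theta}J\sum_i\Big(1-\sum_jG_j(x_i)\Big)\le\theta\Big(\sum_iG_{y_i}(x_i)-A\Big)\le\theta n .
\end{equation}

Suppose that along some sequence of losses and minimizers with $\theta\to0$, a label outside $\mathcal J$ is always predicted at some sample. By \eqref{eq:defect}, along a subsequence $G_j(x_i)\to\gamma_{ij}$, where $\gamma_{ij}\ge0$, $\sum_j\gamma_{ij}=1$ and $\sum_i\gamma_{iy_i}\ge A$.

Let $\xi,\xi'$ be probability vectors on the samples with the same barycenter $\bar x$. By concavity,
$$\sum_j\max\Big\{\sum_i\xi_iG_j(x_i),\ \sum_i\xi_i'G_j(x_i)\Big\}\le\sum_jG_j(\bar x)\le1 .$$
In the limit this forces $\sum_i\xi_i\gamma_{ij}=\sum_i\xi_i'\gamma_{ij}$ for each $j$. So each column of $\gamma$ respects all affine dependences among the samples, and it is the restriction of an affine function. These functions solve \eqref{eq:limit}. Hence $\gamma_{ij}=0$ for $j\notin\mathcal J$, whereas $\max_j\gamma_{ij}\ge1/J$. Late in the subsequence no label outside $\mathcal J$ is predicted, a contradiction. \qed

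\section{Proof of Theorem \ref{thm:one}}\label{app:one}
We use the rescaled scores $h_j=Jg_j$, which sum to $J$, and the function $\psi(r)=\phi_\delta(1-r)$. Its derivative is $\psi'(r)=\min(1,r_+/\delta)$.

For (a), let $\bar x$ be the mean of the $x_j$, and take $b=0$ and $w_j=(\bar x-x_j)/J$. All the $h_j$ are at least $3/5>\delta$ on the unit circle. Near this point, the objective on the feasible set is therefore a constant plus
$$\sum_j\Big[\tfrac1J(b_j+x_j^\top w_j)+\tfrac12\|w_j\|^2+\tfrac12b_j^2\Big].$$
Our point minimizes this expression, so by strict convexity it is the unique solution. At $x_k$ it predicts the $j$ that maximizes $x_j^\top x_k$, which is $k$.

For (c), each point of the circle is strictly separable from the other samples. So each binary objective has minimum tending to zero with the regularization, while one error costs at least $\phi_\delta(0)/n$.

For (b), put $\epsilon=1/m$, $t_J=1+\epsilon$, and $t_k=1$ for $k<J$. We call $x_4,\dots,x_J$ the cluster.

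\subsection*{A bound on the slopes}
Comparison with $b=0$, $W=0$ gives $\psi(h_j(x_k))\le J^2\psi(1)$ for $k\ne j$. Since $\psi(r)\ge r\psi(1)$ for $r\ge1$, we have $h_j(x_k)\le J^2$ for $k\ne j$.

Let $V=\max_{k\ge4}\|w_k\|$ and $M=J^3+\eta V$. For $k\ge4$, comparison with another cluster point gives $h_k(x_k)\le J^2+2\eta V$. Since the scores sum to $J$, all of them are $O(M)$ in absolute value on the cluster.

For a cluster point $x=(\xi,\zeta)$ and any affine $h$,
$$h(x)+\zeta\,h(x_2)=\tfrac{1+\zeta-\xi}2\,h(x_1)+\tfrac{1+\zeta+\xi}2\,h(x_3),$$
and all the coefficients lie in $[1/2,3/2]$. With $h=h_2$ this gives $h_2(x_2)\le CM$, so all scores at $x_2$ are $O(M)$. With $h=h_k$ for $k\ge4$, it then shows that $h_k(x_1)$ and $h_k(x_3)$ are $O(M)$, since both are at most $J^2$. Hence $V\le C(J^3+\eta V)$, and so $V\le CJ^3$ for small $c$. Decreasing $c$ if necessary, each $h_k$ with $k\ge4$ varies over the cluster by at most $\kappa=\epsilon/(4J)$.

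\subsection*{Comparing two classes}
Suppose that some class $j$ with $4\le j<J$ is predicted at $x_j$. Put $\Delta=h_j-h_J$, $\gamma=h_j(x_j)\ge1$ and $\alpha=\psi'(\gamma)>0$. Then $\Delta(x_j)\ge0$. On the cluster, $|h_j-\gamma|\le\kappa\gamma$ and $h_J\le(1+\kappa)\gamma$, so
$$(1-\kappa)\alpha\le\psi'(h_j)\le(1+\kappa)\alpha,\qquad0\le\psi'(h_J)\le(1+\kappa)\alpha .$$

Subtract the optimality condition of class $J$ from that of class $j$. The multiplier of the constraint cancels, and the cluster contributes
$$r=\sum_{k\ge4,\,k\ne j}t_k\psi'(h_j(x_k))\,\tx_k-\sum_{k\ge4,\,k\ne J}t_k\psi'(h_J(x_k))\,\tx_k .$$
Its coordinate $0$ satisfies
$$r_0\ge\alpha\big[(J-4+\epsilon)(1-\kappa)-(J-4)(1+\kappa)\big]\ge\alpha\epsilon/2 .$$
The absolute values of the coefficients sum to at most $4J\alpha$. Hence $r=r_0(1;z)$, where $z$ is within $8J\eta/\epsilon$ of $(3/5,4/5)$. For small $c$, both $z$ and $x_j$ lie in the half-strip $\Sigma=\{(\xi,\zeta):0<\xi<1,\ \zeta>0\}$.

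The remaining terms come from $x_1,x_2,x_3$ and from the penalty. Let $v_1,\dots,v_6$ be $\tx_1,\tx_2,\tx_3$ followed by the three coordinate vectors of $\R^3$. The function $\psi$ is convex, and the penalty on each class is the same sum of convex functions of single coefficients. By monotonicity of subgradients,
\begin{equation}\label{eq:cone}
r=\sum_{l=1}^6\rho_lv_l,\qquad\text{where }\rho_l\langle\Delta,v_l\rangle\le0\text{ for each }l .
\end{equation}

The planes spanned by two of the $v_l$ meet $\{1\}\times\R^2$ only in the lines
$$\xi\in\{-1,0,1\},\qquad\zeta\in\{-1,0\},\qquad\xi+\zeta=-1,\qquad\xi-\zeta=1 .$$
None of them meets $\Sigma$. By Carath\'eodory's theorem, $(1;z)$ therefore lies in the interior of a cone generated by three independent vectors $\rho_lv_l$. The connected set $\{1\}\times\Sigma$ does not meet the boundary of this cone, so it lies inside it. By \eqref{eq:cone}, $\Delta\le0$ on $\Sigma$.

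Since $\Sigma$ is open and $\Delta(x_j)\ge0$, it follows that $\Delta\equiv0$. But $\psi$ and the penalty on the intercept are differentiable, so then $\rho_1=\dots=\rho_4=0$. This gives $r_0=0$, a contradiction.

Only the classes $1,2,3$ and $J$ can thus be classified correctly, and the accuracy is at most $(4m+1)/(Jm+1)<5/J$. \qed

\end{document}
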